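\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zbar}{\overline{z}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Infeasibility Detection along a Branch-and-Bound Dive in Nearly Linear Total Time for Convex Quadratic Programs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dive in a branch-and-bound tree produces a sequence of convex Quadratic Programs (QPs), each obtained from the previous one by tightening a variable bound or the objective cutoff. We show that deciding whether to prune at every node of a dive takes nearly linear time in total when the treewidth is bounded. Consider a QP of size $s$ with independent equality constraints, a given tree decomposition of width $w$, and bounds, linear costs and cutoff of magnitude at most $R$. We give a deterministic algorithm that processes $k$ adaptively chosen tightenings in $O(w^2(s\log^3 s\,\log(sR/\eps)+k\log s))$ real arithmetic operations. At each node it provides either (i) an exact certificate that no feasible point meets the cutoff, or (ii) access to a point that satisfies the equalities exactly and the bounds and cutoff within $\eps$. In predictive control with stages of fixed size, a full dive is therefore nearly linear in the horizon, whereas solving its nodes separately is at least quadratic. Under the Orthogonal Vectors hypothesis, no algorithm polynomial in $w$ extends this saving to arbitrary backtracking, or to computing an accurate optimal value at every node.
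\end{abstract}

\section{Introduction}\label{sec:intro}

Model Predictive Control (MPC) of switched systems leads to Mixed Integer Quadratic Programs~\cite{BM}, which are usually solved by Branch \& Bound (B\&B). The number of binary variables, and hence the depth of the search tree, is proportional to the horizon $N$. A \emph{dive} is a path down this tree. Dives are the basis of rounding heuristics and the building block of depth-first search. At each node of a dive the solver must decide whether the convex Quadratic Program (QP) at the node has become infeasible or can no longer improve on the incumbent.

For a single QP this decision is well understood. Homogeneous embeddings allow an Interior Point Method (IPM) to return a solution or a certificate of infeasibility~\cite{YTM,AY,EIQP,CSO}. Raghunathan~\cite{Rag}, motivated by pruning in B\&B, gave an embedding that is itself a QP. That paper leaves open how to exploit the structure of MPC and how to handle the dense row introduced by the homogenizing variable. With stages of size $d$, one IPM iteration for MPC costs a Riccati factorization, or $O(Nd^3)$ operations~\cite{RWR}. Randomized IPMs solve one linear program~\cite{DLY} or one QP~\cite{GSZ} of bounded treewidth in nearly linear time. Even these methods spend at least order $N^2$ operations on a dive when they are called at every node.

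The usual remedy is warm starting. Dual active-set methods often need only a few rank-one updates per node~\cite{GI,FL}, but no polynomial bound on that number is known. Guarantees for warm-started IPMs require the change in the data to be small~\cite{YW,Harish}, which branching does not respect. Moreover, a single Newton step per node already costs order $N^2$ over a dive. Randomized cutting-plane methods~\cite{LSW,JLSW} accept constraints online, at a total cost cubic in the dimension. Almost linear total time under monotone updates is known for network flows~\cite{BCK}, and for packing and covering problems with polynomial dependence on $1/\eps$~\cite{BKS}. We know of no such result for constraints with arbitrary real coefficients, even for the banded constraints of MPC.

We prove such a result. For a QP of size $s$ and treewidth $w$, with independent equalities and with bounds, linear costs and cutoff at most $R$, a dive of $k$ tightenings is processed in
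\[
O\big(w^2(s\log^3 s\,\log(sR/\eps)+k\log s)\big)
\]
real arithmetic operations (Theorem~\ref{thm:main}). A node is pruned only on an exact certificate. It is kept only if the algorithm holds a point that violates the bounds and the cutoff by at most $\eps$. For MPC, a dive through all the binary variables costs as much as $O(\log^3 s\,\log(sR/\eps))$ Riccati factorizations. Without sparsity the method uses $O(s\log(sR/\eps)+k)$ rank-one updates for the whole dive (Theorem~\ref{thm:dense}). For $k\le s$ this is the classical count for one linear program~\cite{Vaidya}.

Several ingredients are borrowed. Following one potential through a sequence of updates comes from dynamic flow algorithms~\cite{BLS}, and the closest work,~\cite{BCK}, uses a dual potential for this purpose. Lazy rank-one updates go back to Karmarkar~\cite{Kar}, and trees of Schur complements to nested dissection~\cite{LRT}, which is also used in~\cite{DLY}. Descent on quadratic upper models is the majorization principle~\cite{HL}. The new ingredient is to overestimate the curvature slightly at \emph{every level} of the elimination tree. A subtree is then left untouched until its boundary variables have moved appreciably. When it is finally revisited, removing the overestimate lowers the potential by enough to pay for the visit. No full Newton step is required, and no sketching is needed to find the variables that have changed.

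In \S\ref{sec:problem} we state the problem, and in \S\ref{sec:dual} its homogeneous dual. The algorithm and its complexity are in \S\ref{sec:algo}. Optimal solutions, backtracking and cuts are treated in \S\ref{sec:ext}, and lower bounds in \S\ref{sec:lower}. Open questions are collected in \S\ref{sec:concl}.

\emph{Notation}. For $S\succcurlyeq0$ we write $\|x\|_S=(x^TSx)^{1/2}$, which is a seminorm. The restriction of $z$ to an index set $B$ is $z_B$. Vectors and matrices on subsets of the indices are padded with zeros before being added. The vector of ones is $e$. An \emph{operation} is an exact addition, subtraction, multiplication, division, comparison or square root, or a step of bookkeeping.

\section{Problem Formulation}\label{sec:problem}

A \emph{node} consists of a cutoff $U\in\R$ and the QP
\begin{equation}\label{qp}
\min_{y\in\R^n}\; q(y):=\tfrac12\|Gy\|^2+c^Ty\qquad\text{s.t.}\quad Ey=f,\quad l\le y\le u,
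\end{equation}
where $E\in\R^{m\times n}$ and $G\in\R^{p\times n}$. The size is $s=n+p$, and we take $s\ge2$. A \emph{tightening} raises one $l_j$, lowers one $u_j$, or lowers $U$, by any amount. A \emph{dive} is a root node followed by $k$ tightenings. Each tightening may depend on everything the algorithm has computed so far.

The \emph{row graph} has a vertex for each row of $E$ and of $G$. Two rows are adjacent if they have a nonzero entry in a common column.

\begin{assumption}\label{as:rank}
The rows of $E$ are linearly independent.
\end{assumption}
\begin{assumption}\label{as:R}
At the root, $U$ and the entries of $l,u,c$ lie in $[-R,R]$, where $R\ge2$.
\end{assumption}
\begin{assumption}\label{as:tw}
A tree decomposition of the row graph is given, with $O(s)$ bags and width at most $w$, where $w\ge1$.
\end{assumption}

Nothing is assumed about the magnitude or conditioning of $E,G,f$, or about strict convexity or strict feasibility. General inequalities are written with slack variables, so a constraint from a known pool is switched on by a tightening. Consider MPC with at most $d$ variables and rows per stage, where each row involves only its own stage and the next. Taking the rows of two consecutive stages as a bag gives $s=O(Nd)$ and $w=O(d)$.

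Fix a tolerance $\eps\in(0,1]$. A point $y$ is \emph{$\eps$-feasible} for a node if
\begin{equation}\label{epsfeas}
Ey=f,\qquad l-\eps e\le y\le u+\eps e,\qquad q(y)\le U+\eps .
\end{equation}
For multipliers $z=(\nu,\kappa,\tau,\alpha)\in\R^m\times\R^p\times\R\times\R^n$ define
\begin{align}
\beta(z)&=\alpha-E^T\nu-G^T\kappa-\tau c,\label{beta}\\
\Theta(z)&=\tau U+f^T\nu+u^T\beta(z)-l^T\alpha+\frac{\|\kappa\|^2}{2\tau}.\label{Theta}
\end{align}
The function $\Theta$ is positively homogeneous. A \emph{certificate} is a $z$ with $\alpha,\beta(z),\tau>0$ and $\Theta(z)<0$. It proves that no feasible $y$ has $q(y)\le U$. Indeed, for such a $y$, multiplying~\eqref{beta} by $y^T$ and using $\kappa^TGy\le\frac\tau2\|Gy\|^2+\frac1{2\tau}\|\kappa\|^2$ would give
\[
0=\tau c^Ty+f^T\nu+\kappa^TGy+\beta^Ty-\alpha^Ty\le\Theta(z).
\]
If $U$ bounds $q$ on the box, a certificate proves that~\eqref{qp} is infeasible.

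To \emph{process} a node is to do one of two things. The algorithm may return a certificate, which ends the dive. Otherwise it must fix an $\eps$-feasible point whose coordinates can be queried. Either answer is allowed when both exist. The point is kept implicit because writing it out at every node would already cost $kn$ operations.

\section{Homogeneous Dual Formulation}\label{sec:dual}

We search for a certificate by decreasing the barrier function
\begin{equation}\label{Psi}
\Psi(z)=\Theta(z)+\sum_{j=1}^n(\eps\alpha_j-\log\alpha_j)+\sum_{j=1}^n(\eps\beta_j-\log\beta_j)+\eps\tau-(p+1)\log\tau .
\end{equation}
In \S\ref{sec:terms} we split $\Psi$ into local terms. In \S\ref{sec:recover} we show that a low value of $\Psi$ gives a certificate, and that approximate stationarity gives an $\eps$-feasible point.

\subsection{Terms of the barrier function}\label{sec:terms}

Write $\Psi=\sum_i\varphi_i$, with $O(s)$ \emph{terms} of three kinds:
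\begin{itemize}
\item \emph{bound terms} $b\,a(z)-\log a(z)$ on $\{a(z)>0\}$, where the linear form $a$ and the number $b$ are $(\alpha_j,\,\eps-l_j)$, $(\beta_j,\,u_j+\eps)$ or $(\tau,\,U+\eps)$;
\item \emph{cost terms} $\kappa_r^2/(2\tau)-\log\tau$ on $\{\tau>0\}$, for $r=1,\dots,p$;
\item \emph{linear terms} $f_r\nu_r$, for $r=1,\dots,m$.
\end{itemize}
Each term is regarded as a function of the variables that occur in it. For $\xi\in\dom\varphi_i$ let $\|\Delta\|_\xi=\|\Delta\|_{\nabla^2\varphi_i(\xi)}$. For a bound term,
\begin{equation}\label{normb}
\|\Delta\|_\xi=|t|,\qquad t=a(\Delta)/a(\xi).
\end{equation}
For a cost term at $\xi=(\kappa_r,\tau)$,
\begin{equation}\label{normc}
\|\Delta\|_\xi^2=\tau\rho^2+t^2,\qquad t=\Delta_\tau/\tau,\quad \rho=(\Delta_\kappa-t\kappa_r)/\tau .
\end{equation}
Three observations follow.
\begin{enumerate}[(O1)]
\item A tightening lowers $b$ in one bound term. This decreases the term everywhere and leaves its domain unchanged.
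\item The Hessian of each term is a sum of at most two positive semidefinite matrices of rank one.
\item $\sum_i\nabla^2\varphi_i(\xi_i)\succ0$ for any points $\xi_i\in\dom\varphi_i$. A vector in the kernel has $\alpha=\beta=0$, $\tau=0$ and $\kappa=0$. Then $E^T\nu=0$, and $\nu=0$ by Assumption~\ref{as:rank}.
\end{enumerate}

The next lemma is a standard consequence of self-concordance~\cite{NN}, and we verify it directly.

\begin{lemma}\label{lem:upper}
If $\xi\in\dom\varphi_i$ and $\|\Delta\|_\xi\le\frac12$, then $\xi+\Delta\in\dom\varphi_i$ and
\[
\varphi_i(\xi+\Delta)-\varphi_i(\xi)-\nabla\varphi_i(\xi)^T\Delta\le\|\Delta\|_\xi^2 .
\]
\end{lemma}
\begin{proof}
There is nothing to prove for a linear term. Otherwise $|t|\le\frac12$, so the new point is in the domain and $t-\log(1+t)\le t^2$. The left-hand side equals $t-\log(1+t)$ for a bound term. It equals $t-\log(1+t)+\tau\rho^2/(2(1+t))$ for a cost term.
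\end{proof}

\subsection{Recovering a certificate or a primal point}\label{sec:recover}

Define
\begin{equation}\label{Gamma}
z^0=(0,\,0,\,R^{-2},\,2R^{-1}e),\qquad \vartheta=2n+p+1,\qquad \Gamma=\vartheta\big(5+\log(\vartheta R^2/\eps)\big).
\end{equation}
Thus $\Gamma=O(s\log(sR/\eps))$. Any upper bound of the same order can replace $\Gamma$, so no logarithm has to be evaluated. Let $\Psi^0$ be the value of $\Psi(z^0)$ for the data of the root.

\begin{lemma}\label{lem:cert}
At any node, a point $z\in\dom\Psi$ with $\Psi(z)\le\Psi^0-\Gamma$ is a certificate.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:R}, $\beta_j(z^0)\in[1/R,3/R]$. At $z^0$ the linear terms vanish, and each of the other $\vartheta$ terms is at most $5+2\log R$. Hence $\Psi(z)\le-\vartheta\log(\vartheta/\eps)$. By~\eqref{Psi}, $\Psi-\Theta$ is a sum of $\vartheta$ expressions $\eps'a-\log a$ with $\eps'\ge\eps/\vartheta$. Each is at least $1+\log\eps'>-\log(\vartheta/\eps)$. Therefore $\Theta(z)<0$.
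\end{proof}

In the next lemma each term is evaluated at its own point, and the errors are bounded term by term rather than in the aggregate. This is what permits most terms to stay out of date.

\begin{lemma}\label{lem:primal}
Suppose that $\xi_i\in\dom\varphi_i$ and $\|\Delta_i\|_{\xi_i}<1$ for every term, and that
\begin{equation}\label{balance}
\sum_i\big(\nabla\varphi_i(\xi_i)+\nabla^2\varphi_i(\xi_i)\Delta_i\big)=0 .
\end{equation}
Define the \emph{slack} of a bound term as $\sigma=(1-t)/a(\xi_i)>0$, with $t$ as in~\eqref{normb}. Denote the slacks of the terms for $\alpha_j,\beta_j,\tau$ by $\sigma^\alpha_j,\sigma^\beta_j,\sigma^\tau$. Then $y=u+\eps e-\sigma^\beta$ satisfies
\begin{equation}\label{recovered}
y=l-\eps e+\sigma^\alpha,\qquad Ey=f,\qquad q(y)\le U+\eps-\sigma^\tau .
\end{equation}
In particular, $y$ is $\eps$-feasible.
\end{lemma}
\begin{proof}
A bound term contributes $(b-\sigma)\nabla a$ to~\eqref{balance}. For the term of $\beta_j$ this is $y_j\nabla\beta_j$. A cost term evaluated at $(\kappa_r,\tau)$ contributes $\chi_r$ to the $\kappa_r$-component and $-\eta_r$ to the $\tau$-component, where
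\[
\chi_r=\kappa_r/\tau+\rho,\qquad \eta_r=\tfrac12\chi_r^2+(1-t-\tfrac12\tau\rho^2)/\tau .
\]
Since $\tau\rho^2<1-t^2\le2(1-t)$, we have $\eta_r\ge\frac12\chi_r^2$. The $\alpha$-, $\nu$-, $\kappa$- and $\tau$-components of~\eqref{balance} now read
\[
\eps e-l-\sigma^\alpha+y=0,\quad f-Ey=0,\quad \chi-Gy=0,\quad U+\eps-\sigma^\tau-c^Ty-\textstyle\sum_r\eta_r=0 .
\]
These give~\eqref{recovered}.
\end{proof}

\section{Algorithm for a Dive}\label{sec:algo}

\subsection{Elimination tree}\label{sec:tree}

Arrange the terms as the leaves of a rooted tree of height $h\ge1$. We call its vertices \emph{clusters} and its root the \emph{top}, to keep them apart from the nodes of B\&B. A child of $v$ is denoted by $v'$.

For a term $i$, let $\partial i$ be the set of its variables. For an inner cluster $v$, let $B_v=\bigcup_{v'}\partial v'$. Let $\partial v$ consist of the variables in $B_v$ that also occur in a term not below $v$, and let $I_v=B_v\setminus\partial v$. The sets $I_v$ partition the variables, and $\partial v=\emptyset$ at the top. Put $\omega=\max_v|B_v|$.

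The next lemma is the usual balancing of a tree decomposition~\cite{BH}. The homogenizing variable $\tau$ couples all stages, but it adds only one to the width.

\begin{lemma}\label{lem:tree}
Under Assumption~\ref{as:tw} one can build, in $O(ws\log s)$ operations, a tree with $O(s)$ clusters, at most two children per cluster, $h=O(\log s)$ and $\omega=O(w)$.
\end{lemma}
\begin{proof}
Identify rows with their multipliers and add $\tau$ to every bag. The rows that meet column $j$ form a clique, so some bag contains them. Attach to it a new bag consisting of these rows, $\tau$ and $\alpha_j$. For each term, attach a leaf bag consisting of its variables to a bag that contains them. Replace bags of degree above three by chains of copies. The resulting tree has $O(s)$ vertices, and at most $w+3$ variables occur on both sides of any edge.

Split this tree recursively into connected pieces by deleting one edge at a time. The \emph{boundary} of a piece is the set of deleted edges incident to it. If a piece has at most two boundary edges, delete an edge that leaves at most $3/4$ of its vertices on each side. If it has three, take the median of their endpoints in the piece and delete the remaining edges at that vertex one by one. Each resulting piece is then a single vertex or has at most two boundary edges.

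No piece ever has more than three boundary edges, and sizes shrink by a factor $3/4$ every four levels. The pieces that contain a term are the clusters. They satisfy $|\partial v|\le3(w+3)$.
\end{proof}

\subsection{Quadratic models}\label{sec:models}

Each term $i$ stores an \emph{anchor} $\zbar_i\in\dom\varphi_i$. The anchors determine matrices from the bottom up:
\begin{equation}\label{matrices}
S_i=4\nabla^2\varphi_i(\zbar_i),\qquad H_v=\sum_{v'}S_{v'},\qquad S_v=(1+1/h)\,\Shat_v .
\end{equation}
Here $\Shat_v$ is the Schur complement of $H_v$ onto $\partial v$. The factors $4$ and $1+1/h$ are the overestimates of curvature.

\begin{lemma}\label{lem:pd}
The block of $H_v$ indexed by $I_v$ is positive definite, so $\Shat_v$ is well defined.
\end{lemma}
\begin{proof}
We argue from the bottom up, and show also that every vector in $\ker S_v$ extends to one annihilated by $S_i$ for all terms $i$ at or below $v$. This is trivial for a term. Let $v$ be inner and $x^TH_vx=0$. Then $x_{\partial v'}\in\ker S_{v'}$ for each child, so $x$ has such an extension. If $x_{\partial v}=0$, the extension padded with zeros is annihilated by every $S_i$, and (O3) gives $x=0$. This proves definiteness. Finally, each vector in $\ker S_v$ extends to an $x$ with $x^TH_vx=0$.
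\end{proof}

A cluster is either \emph{open} or \emph{closed}. A closed cluster $v$ stores an anchor $\zbar_v\in\R^{\partial v}$ and a quadratic \emph{model} $M_v$ on $\R^{\partial v}$ with Hessian $S_v$. The \emph{offset} of a vector $x$ that is defined at least on $\partial v$ is
\[
o_v(x)=\|x_{\partial v}-\zbar_v\|_{S_v}.
\]
Terms are always closed, with
\begin{equation}\label{leafmodel}
M_i(\xi)=\varphi_i(\zbar_i)+\nabla\varphi_i(\zbar_i)^T(\xi-\zbar_i)+\tfrac12o_i(\xi)^2 .
\end{equation}
If all children of an inner cluster $v$ are closed, define
\[
F_v(x)=\sum_{v'}M_{v'}(x_{\partial v'}),\qquad X_v(\xi)=\arg\min\{F_v(x)\;|\;x\in\R^{B_v},\ x_{\partial v}=\xi\}.
\]
The map $X_v$ is affine, and $F_v\circ X_v$ has Hessian $\Shat_v$. Set $\delta=1/(4h)$. A closed inner cluster $v$ is required to have closed children and to satisfy
\begin{equation}\label{closed}
o_{v'}(X_v(\zbar_v))\le\delta\ \text{ for each child},\qquad
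M_v(\xi)=F_v(X_v(\xi))+\frac1{2h}\|\xi-\zbar_v\|_{\Shat_v}^2 .
\end{equation}

\begin{lemma}\label{lem:descend}
\begin{enumerate}[(a)]
\item If $v$ is a closed inner cluster and $x=X_v(\xi)$, then for each child
\[
o_{v'}(x)\le\delta+(1+1/h)^{-1/2}o_v(\xi),\qquad\text{and}\qquad F_v(x)=M_v(\xi)-\frac{o_v(\xi)^2}{2(h+1)} .
\]
\item If $i$ is a term and $o_i(\xi)\le1$, then $\xi\in\dom\varphi_i$ and $\varphi_i(\xi)\le M_i(\xi)-\frac14o_i(\xi)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Delta=X_v(\xi)-X_v(\zbar_v)$. By the definition of the Schur complement,
\[
\sum_{v'}\|\Delta_{\partial v'}\|_{S_{v'}}^2=\|\Delta\|_{H_v}^2=\|\xi-\zbar_v\|_{\Shat_v}^2=\frac{o_v(\xi)^2}{1+1/h}.
\]
Both claims follow from~\eqref{closed}, the first by the triangle inequality.

(b) We have $\|\xi-\zbar_i\|_{\zbar_i}=o_i(\xi)/2$. Compare Lemma~\ref{lem:upper} with~\eqref{leafmodel}.
\end{proof}

\subsection{Statement of the algorithm}\label{sec:statement}

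The \emph{frontier} is the set of closed clusters with no closed proper ancestor. The algorithm holds a vector $z$, whose entries are meaningful on the sets $I_v$ of the open clusters. These entries include $\partial v$ for every $v$ on the frontier. There are four elementary moves.
\begin{itemize}
\item $\textsc{Open}(v)$, for an inner cluster on the frontier: set $z_{B_v}=X_v(z_{\partial v})$ and declare $v$ open.
\item $\textsc{Refresh}(i)$, for a term on the frontier: set $\zbar_i=z_{\partial i}$, rebuild $M_i$, and update the matrices~\eqref{matrices} of the ancestors of $i$, which are all open.
\item $\textsc{Step}(v)$, for an open $v$ whose children are closed with $o_{v'}(z)<\delta$: move $z_{B_v}$ along the segment to $X_v(z_{\partial v})$. Stop early at the first point where some $o_{v'}(z)$ equals $\delta$.
\item $\textsc{Close}(v)$: set $\zbar_v=z_{\partial v}$, define $M_v$ by~\eqref{closed} and declare $v$ closed.
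\end{itemize}
Algorithm~1 combines them. Its counter $D$ records a guaranteed decrease of the potential.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Processing a dive}

\medskip
\textbf{Procedure} $\textsc{Settle}(v)$, for an open $v$ with closed children:
\begin{enumerate}
\item For each child $v'$ with $o_{v'}(z)\ge\delta$:
\begin{itemize}
\item if $v'$ is a term, call $\textsc{Refresh}(v')$ and add $1/(64h^2)$ to $D$;
\item otherwise call $\textsc{Open}(v')$, add $1/(64h^3)$ to $D$, and call $\textsc{Settle}(v')$.
\end{itemize}
\item Call $\textsc{Step}(v)$.
\item If some child has $o_{v'}(z)=\delta$, go to line 1. Otherwise call $\textsc{Close}(v)$ and return.
\end{enumerate}

\textbf{At the root node.} Set $z=z^0$ and $D=0$. Anchor every term at $z^0$ and declare all inner clusters open. Call $\textsc{Settle}$ on each of them, children before parents.

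\medskip
\textbf{At a tightening of term $i$.} Call $\textsc{Open}$ on the ancestors of $i$ from the top down. Change $\varphi_i$ and call $\textsc{Refresh}(i)$. Call $\textsc{Settle}$ on the ancestors of $i$ from the bottom up.

\medskip
\textbf{Answer.} As soon as $D\ge\Gamma$, interrupt the computation, open all closed inner clusters from the top down, and return $z$ as a certificate. If the top is closed first, report that the node has an $\eps$-feasible point.
\end{minipage}}
\end{center}

A child treated in line~1 ends closed with offset zero. Treating it changes neither $z_{B_v}$ nor the other children, so $\textsc{Step}$ is applicable in line~2. When $\textsc{Close}$ is called, the step has reached the end of its segment. Hence $z_{B_v}=X_v(z_{\partial v})$ and~\eqref{closed} holds.

\subsection{Correctness and complexity}\label{sec:complexity}

The analysis uses the potential
\[
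P=\sum_{v\text{ on the frontier}}M_v(z_{\partial v}).
\]
Lemma~\ref{lem:inv} shows that $P$ pays for the work done in line~1. Lemma~\ref{lem:answers} shows that both answers are correct. Lemma~\ref{lem:algebra} bounds the cost of the linear algebra.

\begin{lemma}\label{lem:inv}
Throughout Algorithm~1, the anchors of the terms lie in their domains, and
\begin{equation}\label{inv}
o_v(z)\le\delta\cdot\operatorname{depth}(v)\le\tfrac14\ \text{ for all $v$ on the frontier},\qquad P\le\Psi^0-D .
\end{equation}
\end{lemma}
\begin{proof}
Initially all offsets vanish and $P=\Psi^0$. The moves $\textsc{Open}(v)$ and $\textsc{Step}(v)$ change $z$ only on $I_v$, so they do not affect frontier clusters outside the subtree of $v$. We check each move.

$\textsc{Open}(v)$ replaces $v$ on the frontier by its children. By Lemma~\ref{lem:descend}(a), their offsets are at most $\delta+o_v(z)$, and $P$ decreases by $o_v(z)^2/(2(h+1))$. In line~1 this is at least $\delta^2/(4h)=1/(64h^3)$.

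$\textsc{Refresh}(i)$ takes place at offset at most $\frac14$. By Lemma~\ref{lem:descend}(b), the new anchor is in the domain and $P$ decreases by at least $o_i(z)^2/4$. In line~1 this is at least $1/(64h^2)$. If $\varphi_i$ has just been tightened, the decrease is larger by (O1). The new offset is zero.

$\textsc{Step}(v)$ moves towards a minimizer of the convex function $F_v$, so it does not increase $P$. It leaves the offsets of the children at most $\delta$.

$\textsc{Close}(v)$ leaves $P$ unchanged, since $M_v(\zbar_v)=F_v(z_{B_v})$. It gives $v$ offset zero.
\end{proof}

\begin{lemma}\label{lem:answers}
If $D\ge\Gamma$, the returned $z$ is a certificate. If the top is closed, the hypotheses of Lemma~\ref{lem:primal} hold at the anchors $\zbar_i$ with $\|\Delta_i\|_{\zbar_i}\le5/6$. Each $\Delta_i$ is obtained by evaluating $X_v$ once at each ancestor $v$ of $i$.
\end{lemma}
\begin{proof}
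Opening all inner clusters preserves~\eqref{inv} and makes the frontier the set of all terms. Lemma~\ref{lem:descend}(b) then gives $z\in\dom\Psi$ and $\Psi(z)\le P\le\Psi^0-D$. The first claim follows from Lemma~\ref{lem:cert}.

Now let the top be closed. Define $x_v\in\R^{\partial v}$ from the top down, starting with the empty vector, by
\[
\widetilde x_v=\zbar_v+(1+1/h)(x_v-\zbar_v),\qquad x_{v'}=X_v(\widetilde x_v)_{\partial v'} .
\]
Since $F_v\circ X_v$ has Hessian $\Shat_v$, \eqref{closed} gives $\nabla M_v(x_v)=\nabla(F_v\circ X_v)(\widetilde x_v)$. The gradient of $F_v$ at $X_v(\widetilde x_v)$ equals this vector on $\partial v$ and vanishes on $I_v$. Hence $\sum_{v'}\nabla M_{v'}(x_{v'})=\nabla M_v(x_v)$. Summing over the inner clusters yields
\[
\sum_i\nabla M_i(x_i)=0,
\]
which is~\eqref{balance} at the anchors with $\Delta_i=4(x_i-\zbar_i)$.

Lemma~\ref{lem:descend}(a), applied to $\widetilde x_v$, gives $o_{v'}(x_{v'})\le\delta+(1+1/h)^{1/2}o_v(x_v)$. Therefore
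\[
\|\Delta_i\|_{\zbar_i}=2o_i(x_i)\le2h\delta(1+1/h)^{h/2}\le\tfrac12\exp(\tfrac12)<\tfrac56 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:algebra}
On the tree of Lemma~\ref{lem:tree}, the matrices are initialized in $O(\omega^2s)$ operations. An evaluation of $X_v$ or $o_v$, and a call of $\textsc{Open}$, $\textsc{Step}$ or $\textsc{Close}$, costs $O(\omega^2)$. A call of $\textsc{Refresh}$ costs $O(h\omega^2)$.
\end{lemma}
\begin{proof}
Store each model by its anchor, its gradient at the anchor and its Hessian. Its constant part is never used. At an inner cluster write $H=H_v$, $I=I_v$, $\partial=\partial v$, and store $H$ and $H_{II}^{-1}$ as well. Initialization costs $O(\omega^2(1+|I_v|))$ per cluster, and $\sum_v|I_v|=O(s)$. The evaluations and the three moves need $O(1)$ matrix-vector products. In addition, $\textsc{Step}$ solves one scalar quadratic equation per child.

By (O2), $\textsc{Refresh}$ changes $S_i$ by at most four matrices of rank one. Add the new ones before subtracting the old ones, so that the proof of Lemma~\ref{lem:pd} applies at every intermediate stage. If $H$ changes by $\theta gg^T$, then $H_{II}^{-1}$ is updated by the Sherman--Morrison formula, and $\Shat_v$ changes by
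\[
\frac{\theta}{1+\theta g_I^TH_{II}^{-1}g_I}\,\widehat g\,\widehat g^T,\qquad \widehat g=g_\partial-H_{\partial I}H_{II}^{-1}g_I .
\]
The change thus passes to the parent with rank one, at a cost of $O(\omega^2)$ per level.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:rank}--\ref{as:tw} hold and $\eps\in(0,1]$. Algorithm~1 deterministically processes all nodes of any adaptively chosen dive with $k$ tightenings in a total of
\[
O\big(w^2(s\log^3s\,\log(sR/\eps)+k\log s)\big)
\]
operations. At a node that is not pruned, one coordinate of the $\eps$-feasible point can be queried in $O(w^2\log s)$ further operations, and the whole point in $O(w^2s)$.
\end{theorem}
\begin{proof}
Use the tree of Lemma~\ref{lem:tree}. Correctness and the cost of queries follow from Lemmas~\ref{lem:primal}, \ref{lem:answers} and~\ref{lem:algebra}.

Let $K_1$ and $K_2$ count the calls of $\textsc{Refresh}$ and $\textsc{Open}$ made in line~1 over the whole dive. The algorithm stops once $D\ge\Gamma$, so
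\begin{equation}\label{counts}
K_1\le64h^2\Gamma+1,\qquad K_2\le64h^3\Gamma+1 .
\end{equation}
In total there are at most $K_1+k$ calls of $\textsc{Refresh}$, and $O(s+kh+K_2)$ calls of $\textsc{Open}$, $\textsc{Settle}$ and $\textsc{Close}$. Every return from line~3 to line~1 increases $K_1$ or $K_2$. Hence there are $O(s+kh+K_1+K_2)$ passes through lines~1--3. By Lemma~\ref{lem:algebra}, the total cost is
\[
O\big(\omega^2(s+kh+hK_1+K_2)\big)=O\big(\omega^2(h^3\Gamma+kh)\big).\qedhere
\]
\end{proof}

For MPC with $k=O(Nd)$ tightenings, the bound is $O(Nd^3\log^3(Nd)\log(NdR/\eps))$. Without sparsity, a tree of height one removes the factor $\log^3s$.

\begin{theorem}\label{thm:dense}
Suppose Assumptions~\ref{as:rank}--\ref{as:R} hold and $\eps\in(0,1]$. Any dive with $k$ tightenings can be processed deterministically with one inversion of a matrix of order $O(s)$ and $O(s\log(sR/\eps)+k)$ rank-one updates of that inverse. The total cost is $O(s^3\log(sR/\eps)+ks^2)$ operations.
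\end{theorem}
\begin{proof}
Make every term a child of the top, so that $h=1$ and $\omega=O(s)$. Lemmas~\ref{lem:pd}--\ref{lem:answers} do not restrict the number of children. Store the matrices $S_i$ in the factored form (O2). Then $\textsc{Open}$, $\textsc{Refresh}$ and $\textsc{Step}$ cost $O(s^2)$ each, as does the computation of all offsets. By~\eqref{counts} there are $O(\Gamma+k)$ of these.
\end{proof}

\section{Extensions}\label{sec:ext}

Assumptions~\ref{as:rank}--\ref{as:tw} hold throughout this section. By recording overwritten values, any part of the computation can be undone at the cost of performing it.

We need one further estimate. Let the top be closed, and let $z$ be the point obtained by opening all inner clusters. A tightening reaches its term with exactly these values of $z$. For a bound term $i$ with slack $\sigma$, Lemma~\ref{lem:answers} gives $\sigma a(\zbar_i)\in[1/6,11/6]$, and~\eqref{inv} gives $|a(z)/a(\zbar_i)-1|\le1/8$. Hence
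\begin{equation}\label{central}
1/7\le\sigma\,a(z)\le3 .
\end{equation}

\subsection{Optimal solutions and optimal values}

\begin{corollary}\label{cor:opt}
Suppose the last node of a dive is not pruned, and let $q^\star\le\infty$ be the optimal value of its QP. An $\eps$-feasible $y$ with $q(y)\le q^\star+\eps$ can be computed within the bound of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
Repeatedly lower $U$ by the current slack $\sigma^\tau$. By~\eqref{central}, each such tightening lowers $P$ by at least $1/7$, so we may add $1/7$ to $D$. A certificate appears after at most $7\Gamma+1$ of them and proves $q^\star>U$. Undo the last tightening and recover $y$. By~\eqref{recovered}, $q(y)\le U+\eps$ for the final value of $U$.
\end{proof}

\begin{corollary}\label{cor:values}
Let $\gamma\in(0,1]$. Suppose the optimal value at the root is at least $1$, and $q\le R$ on the box of the root. Consider a dive of $k$ tightenings of variable bounds. At every node one can either certify infeasibility, or provide a lower bound $V$ on the optimal value together with access to a point that is $\eps$-feasible for the cutoff $(1+\gamma)V$. The total cost is
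\[
O\big(w^2(\gamma^{-1}s\log^3s\,\log^2(sR/\eps)+k\log s)\big).
\]
\end{corollary}
\begin{proof}
Start with $V=1$ and run Algorithm~1 with $U=(1+\gamma)V$. When a certificate appears, the node is infeasible if $U\ge R$. Otherwise set $V=U$ and restart at the current node. All cutoffs are at most $2R$, so we use $2R$ in~\eqref{Gamma}. By (O1), the bound on $\Psi^0$ in Lemma~\ref{lem:cert} remains valid at a restart. There are $O(\gamma^{-1}\log R)$ restarts, and each tightening is processed once.
\end{proof}

\subsection{Backtracking and cuts}

\begin{corollary}\label{cor:tree}
A depth-first search of a B\&B tree with $L$ leaves and $k$ edges, each edge being one tightening, can be processed in $O(w^2(Ls\log^3s\,\log(sR/\eps)+k\log s))$ operations.
\end{corollary}
\begin{proof}
Undo the computation, including the changes to $D$, when backtracking. The edges split into $L$ downward paths. Each is part of a dive, so~\eqref{counts} holds on it.
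\end{proof}

Corollary~\ref{cor:tree} gives no saving over separate solves when a constant fraction of the nodes are leaves. Theorem~\ref{thm:lower} below gives evidence that this is unavoidable.

The coefficients of a cut need not be known at the root. To \emph{reserve} a cut on a set $J$ of original variables, add a row $r$ to $E$ with $f_r=0$ and a new variable $y_{j_0}$ that occurs only in this row. Give it coefficient $-1$ and bounds $\pm200nR$. All other entries of the row are zero, but the positions in $J$ count as nonzero in the row graph and in the sets $\partial i$. Use $200nR$ in place of $R$ in~\eqref{Gamma}. The cut is imposed by filling in its coefficients and then tightening a bound on $y_{j_0}$.

\begin{corollary}\label{cor:cuts}
If coefficients in $[-1,1]$ of reserved cuts are revealed adaptively during a dive, each adds $O(w^2\log^3s)$ to the bound of Theorem~\ref{thm:main}.
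\end{corollary}
\begin{proof}
Setting $E_{rj}$ changes only the bound term of $\beta_j$, and it preserves the rank of $E$. Process it like a tightening.

The current $\eps$-feasible point has $|y_{j_0}|\le2nR$, so both slacks of $y_{j_0}$ are at least $198R$. By~\eqref{central}, $|\nu_r|=|\beta_{j_0}-\alpha_{j_0}|\le1/(66R)$. Also $\sigma_j^\beta\le3R$, so $\beta_j\ge1/(21R)$. The new coefficient therefore changes $\beta_j$ by at most $1/(66R)<\beta_j/3$, and the point stays in the domain. Since $|u_j+\eps|\le2R$, the term increases by at most $\log(3/2)+1/33<1$. Subtracting $1$ from $D$ preserves~\eqref{inv}. The effect on~\eqref{counts} is that of increasing $\Gamma$ by one.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

For fixed $w$, Theorem~\ref{thm:main} is optimal up to logarithmic factors, since the input must be read. We now consider the factor $L$ in Corollary~\ref{cor:tree} and the factor $1/\gamma$ in Corollary~\ref{cor:values}. Related lower bounds for packing and covering problems appear in~\cite{BKS}.

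The Orthogonal Vectors (OV) problem asks, for $a_1,\dots,a_N,b_1,\dots,b_N\in\{0,1\}^d$, whether $a_i^Tb_j=0$ for some $i,j$. The OV hypothesis states that it cannot be solved in time $N^{2-\lambda}\poly(d)$ for any $\lambda>0$. On a word RAM this follows from the Strong Exponential Time Hypothesis~\cite{Wil}. The reductions below work on a word RAM and with real arithmetic, and the hypothesis is needed in whichever model the algorithm uses.

\begin{theorem}\label{thm:lower}
Let $\lambda\in(0,\frac12]$, and let $\Lambda$ be a fixed polynomial in $w$ and $\log(sR/\eps)$. Each of the following would solve OV in time $N^{2-2\lambda}\poly(d,\log N)$, even if it applied only to linear programs:
\begin{enumerate}[(a)]
\item an algorithm for the task of Corollary~\ref{cor:tree} with cost $(s+k+(sL)^{1-\lambda})\Lambda$;
\item an algorithm for the task of Corollary~\ref{cor:values} with cost $(s+k+(s/\gamma)^{1-\lambda})\Lambda$.
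\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a zero objective, $U=0$, $\eps=1/(d+2)$, and the constraints
\[
x^{i+1}=x^i\ \ (i<N),\qquad \eta_i=a_i^Tx^i,\qquad x^i\in[0,1]^d,\qquad\eta_i\in[1,d].
\]
This is an MPC problem with independent rows, $s=O(Nd)$ and $w=O(d)$. Branch on the coordinates of $x^1$ in order, visiting only prefixes of the vectors $b_j$. Then $k\le Nd$ and $L\le N$. If there is no orthogonal pair, every visited node is feasible and no certificate exists. If $a_i^Tb_j=0$, an $\eps$-feasible point at the leaf $x^1=b_j$ would have $\eta_i\le d\eps<1-\eps$, which is impossible. So a certificate is returned at some node if and only if there is an orthogonal pair.

(b) Add variables $\pi\in[0,1]^N$ and $\theta_i\in[0,1]$, enlarge the range of $\eta_i$ to $[1,d+1]$, and minimize $d\sum_r r\pi_r+\theta_1$ subject to
\[
e^T\pi=1,\qquad x^1=\sum_r\pi_rb_r,\qquad (x^{i+1},\theta_{i+1})=(x^i,\theta_i)\ \ (i<N),\qquad \eta_i=a_i^Tx^i+\theta_i .
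\]
Again the rows are independent, $s=O(Nd)$ and $w=O(d)$. The hypotheses of Corollary~\ref{cor:values} hold with $R=dN^2+1$. Let node $j$ of the dive, for $j=1,\dots,N$, fix $\pi_1=\dots=\pi_{j-1}=0$. Every node is feasible. Choose $\gamma=1/(2dN)$ and $\eps=1/(4(2+dN^2))$.

If $b_j$ is orthogonal to no $a_i$, then $\pi_j=1$ and $\theta=0$ are feasible at node $j$, so $V\le dj$. If $a_i^Tb_j=0$, then $\eta_i\ge1-\eps$ shows that every $\eps$-feasible point has objective at least
\[
dj+1-\eps+\sum_{r\ne j}\pi_r\big(d(r-j)-a_i^Tb_r\big)\ \ge\ dj+1-\eps(1+dN^2).
\]
Here each coefficient in the sum is at most $dN$ in absolute value. For $r>j$ it is nonnegative and $\pi_r\ge-\eps$, while for $r<j$ we have $|\pi_r|\le\eps$. It follows that $(1+\gamma)V\ge dj+3/4$, and so $V>dj$. The values $V$ thus decide OV.

Finally, $sL=O(N^2d)$ in (a) and $s/\gamma=O(N^2d^2)$ in (b), which gives the stated time.
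\end{proof}

These instances have width of order $d$. Theorem~\ref{thm:lower} therefore concerns algorithms whose cost is polynomial in $w$, and makes no claim for a fixed width.

\section{Conclusions \& Future Work}\label{sec:concl}

We showed that, for convex QPs of bounded treewidth with bounded variables, the pruning decisions of an entire dive take nearly linear total time, with logarithmic dependence on the tolerance. The algorithm is deterministic, its certificates are exact, and its operation count does not depend on the conditioning of the dynamics or the Hessian.

Three questions remain. First, the analysis counts exact real operations. We have not bounded the working precision, and we have run no numerical experiments. Second, a practical version should track $P$ itself, so as to prune earlier, and should adapt the conservative parameters $\delta$ and $1+1/h$. Third, Theorem~\ref{thm:lower} leaves open whether backtracking can be handled in polylogarithmic time per node when the stage size is a fixed constant.

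\end{document}
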